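# Optimal designs for Kriging with additive kernels: From axis designs to the spectral bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the smallest integrated mean squared error that $n$ noise-free evaluations can achieve under an additive kernel. In high dimension, it is shown to be asymptotically equal to the error of the first $n$ Karhunen–Loève coefficients. Point evaluations are thus as informative as arbitrary linear measurements, with no oversampling factor and no constant in front of the error. The result holds for every continuous component kernel and extends to interactions of any fixed order. For general additive kernels in dimension $d$, its range of validity ends at $n\approx d^2$, up to a logarithm. For Matérn kernels there is no such restriction, and equispaced axis designs miss the optimum by an explicit factor.

## 1 Introduction

Kriging a costly deterministic function of many variables requires some prior knowledge of its structure. A common choice [6, 7] is a centered Random Field (RF) $Z$ on $D=\prod_{i=1}^d D_i$ with an additive kernel

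$$k(\mathbf x,\mathbf x')=\sum_{i=1}^d k_i(x_i,x_i'),\tag{1}$$

possibly completed by interactions of low order. Ginsbourger, Durrande and Roustant [8] found numerically that *axis designs*, which move one coordinate at a time from a common point, then tend to have a smaller Integrated Mean Squared Error (IMSE) than Latin hypercubes. They left the study of optimal designs open.

Throughout, the $D_i\subset\mathbb R$ are compact, $\mu=\otimes_i\mu_i$ is a probability measure with full support, and $\|\cdot\|$ is the norm of $L^2(\mu)$. We write $\mathrm{IMSE}(X)=\mathbb E\|Z-\hat Z\|^2$, where $\hat Z$ is the simple Kriging predictor based on the design $X$. Its infimum over designs with at most $n$ points is denoted by $I(n)$. For a subspace $F\subset L^2(\mu)$, let $e(Z,F)=\mathbb E\,\mathrm{dist}(Z,F)^2$. If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the covariance operator, then

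$$\Lambda(n):=\sum_{j>n}\lambda_j=\min_{\dim F\le n}e(Z,F)$$

is the error of the best $n$ linear measurements. This gives the *spectral bound* of Micchelli and Wahba [15]:

**Proposition 1.** *For every $n$, $I(n)\ge\Lambda(n)$.*

In the other direction, Guruswami and Sinop [9], building on [4], proved for finite $D$ that

**Proposition 2.** *For $n\ge N$, $I(n)\le\frac{n+1}{n+1-N}\,\Lambda(N)$.*

They also showed that, for a general kernel, about $N/\varepsilon$ points are necessary to reach $(1+\varepsilon)\Lambda(N)$. Related worst-case results compare function values with linear measurements up to a constant oversampling factor [5, 11]. For additive RFs, $\Lambda$ is analysed in [10, 13]. Lifshits and Zani [14] asked how much is lost by using function values only, and showed that the loss is at most logarithmic.

Is there any loss at all? We show that asymptotically in $d$ there is none. Section 2 constructs designs in which a single run measures a signed sum of many values of one component. Section 3 shows that such sums can replace Karhunen–Loève coefficients. The main results are Theorems 1 and 2 in Section 4, where their range of validity is also examined. Section 5 proves that $I(n)\sim\Lambda(n)$ for Matérn kernels whenever $n,d\to\infty$, and draws consequences for axis designs.

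## 2 Designs measuring signed sums

### 2.1 Fields of finite order and their decompositions

**Definition 1.** $Z$ has *order $s$* if it is a sum of centered, mean-square continuous RFs, each depending on at most $s$ coordinates. A random variable is *determined by* $X$ if it belongs to $\mathrm{span}(Z(\mathbf x),\mathbf x\in X)$.

The summands may be correlated. Any predictor built linearly from variables determined by $X$ gives an upper bound on $\mathrm{IMSE}(X)$.

For $w\subset\{1,\dots,d\}$, let $(\mathbf x_w:\mathbf x')$ be the point equal to $\mathbf x$ on $w$ and to $\mathbf x'$ elsewhere. The mixed difference

$$\Delta_uf(\mathbf x,\mathbf x')=\sum_{w\subset u}(-1)^{|u\setminus w|}f(\mathbf x_w:\mathbf x')$$

vanishes as soon as $f$ does not depend on one of the variables in $u$. We use two classical decompositions [12] of a RF of order $s$.

* *Anchored decomposition.* Fix $\mathbf a\in D$. Then $Z=\sum_{|u|\le s}g_u$, where $g_u(\mathbf x)=\Delta_uZ(\mathbf x,\mathbf a)$ depends only on $\mathbf x_u$ and vanishes if $x_i=a_i$ for some $i\in u$.
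* *ANOVA decomposition.* Let $L^2_u$ consist of the functions of $\mathbf x_u$ that integrate to zero in each variable of $u$. These spaces are mutually orthogonal, and $Z=\sum_{|u|\le s}Y_u$ with $Y_u\in L^2_u$ mean-square continuous.

For $|u|=s$, every other term misses a variable of $u$, so that

$$\Delta_uZ=\Delta_ug_u=\Delta_uY_u.\tag{2}$$

### 2.2 The additive case

*Example 1.* Let $f(\mathbf x)=\sum_cg_c(x_c)$ with $g_c(a_c)=0$, and arrange its $b=r^2$ variables in a square. Unless otherwise stated, variables stay at $a_c$. Make one run per row with that row at level $t$, and one run per column with that column at level $t'$. Now, given $c$, put the *rest* of its row at $t$ and the *rest* of its column at $t'$. Subtracting the response from the sum of two known ones leaves $g_c(t)+g_c(t')$. All these sums are obtained in $b+2\sqrt b$ runs, whereas an axis design needs $2b$.

The next result allows any number of terms and arbitrary signs. In spirit, it resembles the savings known when many instances of one computation are performed together [2, 17].

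**Proposition 3.** *Let $f(\mathbf x)=\sum_{c=1}^bg_c(x_c)$, where the $g_c$ are RFs on arbitrary sets and $g_c(a_c)=0$. Fix levels $t_{c,l}$ $(1\le l\le L)$ and an integer $r\ge1$. There is a design $X_0$ with at most*

$$2Lb/r+2L^2r^2$$

*points such that, for every $c$ and every $\sigma\in\{\pm1\}^L$, the sum $\sum_l\sigma_lg_c(t_{c,l})$ is determined by the values of $f$ on $X_0$ and at **one** more point. All these points use only the levels $a_c$ and $t_{c,l}$.*

*Proof.* Let $R=\{0,\dots,r-1\}$ and $P=\max(Lr,\lceil b/r^2\rceil)\le Lr+b/r^2$. After adding dummy variables with $g_c=0$, index the variables by the pairs $(y,z)$ with $y\in R\times\mathbb Z_P$ and $z\in R$.

A *line of slope $l$* is a set $\{(i,j+li):i\in R\}$ with $j\in\mathbb Z_P$. The $P$ lines of a given slope partition $R\times\mathbb Z_P$. Lines of distinct slopes $l,l'\in\{1,\dots,L\}$ meet at most once, since $0<|(l-l')(i-i')|<P$ for $i\ne i'$.

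For a set $A$ of variables, $f_l(A):=\sum_{c\in A}g_c(t_{c,l})$ is a value of $f$. Let $X_0$ provide, for each $l$, the values $f_l(\ell\times\{z\})$ for all lines $\ell$ of slope $l$ and all $z$, and the values $f_l(\{y\}\times R)$ for all $y$. This takes at most $2LrP$ points, which is within the stated bound.

Given $c=(y,z)$ and $\sigma$, let $\ell_l$ be the line of slope $l$ through $y$, and put

$$A_l=\begin{cases}(\ell_l\setminus\{y\})\times\{z\}&\text{if }\sigma_l=-1,\\(\ell_l\setminus\{y\})\times(R\setminus\{z\})&\text{if }\sigma_l=+1.\end{cases}$$

The $A_l$ are pairwise disjoint. Set $x_{c'}=t_{c',l}$ for $c'\in A_l$, and $x_{c'}=a_{c'}$ outside $\bigcup_lA_l$. Then $f(\mathbf x)=\sum_lf_l(A_l)$. In the two cases respectively,

$$f_l(A_l)=f_l(\ell_l\times\{z\})-g_c(t_{c,l}),$$
$$f_l(A_l)=\sum_{z'\ne z}f_l(\ell_l\times\{z'\})-f_l(\{y\}\times R)+g_c(t_{c,l}).$$

Hence $f(\mathbf x)-\sum_l\sigma_lg_c(t_{c,l})$ is determined by $X_0$. ∎

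### 2.3 Reducing interactions to the additive case

We need a decomposition into induced matchings of a known type. For graphs see [1], where matchings of fixed size are traced to Frankl and Füredi. We include a direct proof.

**Lemma 1.** *Fix $s,b\ge1$ and $\eta>0$. For $d$ large, there is a family $\mathcal E$ containing all but at most $\eta d^s$ of the $s$-subsets of $\{1,\dots,d\}$, with the following property. It splits into groups of $b$ pairwise disjoint sets, and the union of a group contains no member of $\mathcal E$ from outside that group.*

*Proof.* The case $s=1$ is clear. For $s\ge2$, choose $h$ such that $\gamma:=s^2(1-1/s)^h\le\eta/(2b)$. Let $v$ be maximal with $\binom vh\le d$, and identify $\binom vh=(1-o(1))d$ variables with the $h$-subsets of $\{1,\dots,v\}$. All but $o(d^s)$ of the $s$-sets of variables then consist of pairwise disjoint $h$-subsets. They are the partitions of sets $\Sigma$ of size $sh$ into $s$ equal blocks.

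Say that two such partitions of the same $\Sigma$ *cross* if every block of one meets every block of the other. A uniformly random partition fails to cross a given one with probability at most $\gamma$. As long as more than a fraction $b\gamma$ of the partitions of $\Sigma$ remain, we can therefore remove, greedily, a group of $b$ pairwise crossing ones. Let $\mathcal E$ collect the partitions removed, over all $\Sigma$.

Crossing partitions share no block, so the members of a group are disjoint sets of variables. Moreover, $s$ pairwise disjoint blocks taken from a group must all come from the same partition. ∎

**Proposition 4.** *Fix $s,L\ge1$ and $\eta>0$, and let $d\ge d_0(s,L,\eta)$. For $Z$ of order $s$ and points $\mathbf t^l,\mathbf t'^l\in D$ $(1\le l\le L)$, there is a design $X_0$ with at most $\eta d^s$ points such that each sum*

$$\sum_{l=1}^L\sigma_l\,\Delta_uZ(\mathbf t^l,\mathbf t'^l),\qquad|u|=s,\quad\sigma\in\{\pm1\}^L,\tag{3}$$

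*is determined by $X_0$ and at most one more point.*

*Proof.* Let $Q$ be the grid whose $i$th factor consists of $a_i$ and all the $t_i^l,t_i'^l$. Put $q=2L+1$, $L'=2^sL$, $r=\lceil8L'/\eta\rceil$ and $b=\lceil8L'^2r^2/\eta\rceil$. Take $\mathcal E$ from Lemma 1, with $\eta/(4q^s)$ in place of $\eta$.

Include in $X_0$ all $\mathbf x\in Q$ such that $\{i:x_i\ne a_i\}$ has at most $s$ elements and is not in $\mathcal E$. For $d$ large there are at most $\eta d^s/2$ of them. They determine $g_w$ on $Q$ for every $w\notin\mathcal E$.

Consider a group $u_1,\dots,u_b$. If $\mathbf x\in Q$ equals $\mathbf a$ outside its union, then by Lemma 1 the variable $Z(\mathbf x)-\sum_cg_{u_c}(\mathbf x_{u_c})$ is already determined. Observing $Z$ at such points thus amounts to observing an additive function of the $b$ variables $\mathbf x_{u_c}$.

By Eq. 2, each sum (3) with $u=u_c$ is a signed sum of the values of $g_{u_c}$ at $L'$ grid points that do not depend on $\sigma$. Proposition 3 applies, and adds at most $\eta b/2$ points to $X_0$. There are at most $d^s/b$ groups. Finally, for $u\notin\mathcal E$ the sums (3) are already determined. ∎

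## 3 From signed sums to orthogonal projections

### 3.1 One signed sum per basis function

**Definition 2.** Let $F$ be a space of continuous functions with orthonormal basis $\varphi_1,\dots,\varphi_m$, and let $\rho_F=\frac1m\sum_j\varphi_j^2$. The *coherence* of $F$ is $\int\rho_F^2\,d\mu\ge1$, with the value $1$ if $F=\{0\}$.

The coherence is finite and independent of the basis. It is at most $\sup\rho_F$, and at most $\max_j\int\varphi_j^4\,d\mu$.

The next result starts from Monte Carlo estimates of the coefficients, as in [14]. Two things are added: the weights are replaced by signs, and the resulting defect is confined to a subspace of small dimension.

**Proposition 5.** *Let $Z$ have order $s$, let $U$ be a family of $s$-sets, and let $0<\varepsilon\le1/4$. For $u\in U$, let $F_u\subset L^2_u$ have dimension $m_u\le m$ and coherence at most $H$. Put $L=\lceil2^sHm\varepsilon^{-6}\rceil$.*

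*There are points $\mathbf t^l,\mathbf t'^l$ $(1\le l\le L)$, subspaces $G_u\subset F_u$, and predictors $\hat Y_u\in F_u$ depending linearly on $m_u$ sums of the form (3), such that*

$$\sum_u\dim G_u\le8\varepsilon^2\sum_um_u,\qquad\sum_ue(Y_u-\hat Y_u,G_u)\le(1+10\varepsilon)\sum_ue(Y_u,F_u).$$

*Proof.* Put $\delta=\varepsilon^3$ and $A=\sqrt{H/\delta}$. The index $u$ is omitted where possible.

*Truncation.* After a uniformly random rotation of an orthonormal basis of $F_u$, the mean of $\varphi_j(\mathbf x)^4$ is $3m_u\rho_{F_u}(\mathbf x)^2/(m_u+2)$. We may thus choose the basis with $\sum_j\int\varphi_j^4\,d\mu\le3Hm_u$. Let $\Phi:\mathbb R^{m_u}\to F_u$ be the associated isometry.

Let $\psi_j$ be $\varphi_j$ clipped to $[-A,A]$, and let $Bf=(\langle\psi_j-\varphi_j,f\rangle)_j$. Since $|\psi_j-\varphi_j|\le\varphi_j^2/(4A)$, the Hilbert–Schmidt norm satisfies $\|B\|_{\rm HS}^2\le\delta m_u$.

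*Random signs.* Draw all the $\mathbf t^l,\mathbf t'^l$ independently from $\mu$. Given these points, draw independent signs $\sigma_{jl}$ with means $\psi_j(\mathbf t^l)/A$, and set

$$(Tf)_j=\frac AL\sum_l\sigma_{jl}\,\Delta_uf(\mathbf t^l,\mathbf t'^l).$$

Let $f\in L^2_u$ be continuous. The mean of $\Delta_uf(\mathbf t,\mathbf t')$ given $\mathbf t$ is $f(\mathbf t)$. Its second moment is $2^s\|f\|^2$, because its $2^s$ terms are orthogonal. Hence

$$Tf=\Phi^*f+Bf+\Gamma f,$$

where the fluctuation $\Gamma f$ has mean square at most $m2^sA^2\|f\|^2/L\le\delta\|f\|^2$.

Write $Y_u=\Phi\xi+V$ with $V\perp F_u$, so that $\mathbb E\|V\|^2=e(Y_u,F_u)$. The preceding computation also applies to $V$, after taking the expectation over $Z$. By Markov's inequality, some realisation of the points and signs satisfies both

$$\sum_u\|\Gamma\Phi\|_{\rm HS}^2\le3\delta\sum_um_u\quad\text{and}\quad\sum_u\mathbb E|\Gamma V|^2\le3\delta\sum_ue(Y_u,F_u).$$

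We fix such a realisation.

*Inversion.* Let $M=B+\Gamma\Phi\Phi^*$. Then $\sum_u\|M\|_{\rm HS}^2\le8\delta\sum_um_u$. The singular value decomposition gives $M=M_0+M_1$ with $\|M_0\|_{\rm op}\le\sqrt\varepsilon$ and $\operatorname{rank}M_1\le\|M\|_{\rm HS}^2/\varepsilon$. We have

$$TY_u=(\mathrm{Id}+M_0\Phi)\xi+M_0V+\Gamma V+M_1Y_u.$$

The matrix $J=(\mathrm{Id}+M_0\Phi)^{-1}$ has norm at most $2$. Put $\hat Y_u=\Phi JTY_u$, which has the required form by Eq. 2. Let $G_u$ be the range of $\Phi JM_1$, so that the dimension bound holds. Modulo $G_u$,

$$Y_u-\hat Y_u\equiv V-\Phi J(M_0V+\Gamma V),$$

and the two terms are orthogonal. Therefore

$$e(Y_u-\hat Y_u,G_u)\le(1+8\varepsilon)\,e(Y_u,F_u)+8\,\mathbb E|\Gamma V|^2.$$

Sum over $u$ and use $24\varepsilon^3\le2\varepsilon$. ∎

### 3.2 Completing a design

The spaces $G_u$ are small enough for the oversampling of Proposition 2 to be affordable on them. We recall the volume sampling argument of [4, 9] in the form needed here.

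**Lemma 2.** *Let $\hat Z$ be a predictor built linearly from variables determined by $X$, let $G$ be a subspace of dimension $h$, and let $0<\varepsilon\le1$. One can add at most $2h/\varepsilon$ points to $X$ so that the IMSE is at most $(1+\varepsilon)\,e(Z-\hat Z,G)$.*

*Proof.* Once $X$ is observed, each new run provides a value of $W=Z-\hat Z$. Let $K$ be the kernel of $W$, and $S_n$ the elementary symmetric functions of its eigenvalues $\lambda_j'$. The Gram determinant of $K$ at $n$ points integrates to $n!S_n$. Adding a point multiplies it by the Kriging variance at that point.

If $S_n>0$, a design drawn with density proportional to this determinant therefore has mean IMSE $(n+1)S_{n+1}/S_n$ for $W$. If $S_n=0$, the same formula with $n$ replaced by the rank gives zero error.

Every monomial of $S_{n+1}$ has at least $n+1-h$ indices above $h$, so

$$(n+1-h)S_{n+1}\le S_n\sum_{j>h}\lambda'_j\le S_n\,e(W,G).$$

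Take $n=\lfloor h+h/\varepsilon\rfloor$. ∎

## 4 Attaining the spectral bound: Additive case and higher orders

### 4.1 Designs without oversampling

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $Z$ have order $1$, and let $m,H\ge1$. Let $F_i\subset L^2_{\{i\}}$ have dimension at most $m$ and coherence at most $H$. Put $F=\mathbb R\oplus F_1\oplus\dots\oplus F_d$ and $N=\sum_i\dim F_i$. For every $\varepsilon\in(0,1)$, some design $X$ satisfies*

$$\boxed{\;|X|\le(1+\varepsilon)N+CH^4\varepsilon^{-26}m^2,\qquad\mathrm{IMSE}(X)\le(1+\varepsilon)\,e(Z,F).\;}$$

*Proof.* Let $\varepsilon\le1/4$. For $j\ge0$ with $2^j<2m$, let $U_j=\{i:2^{j-1}<\dim F_i\le2^j\}$. Apply Proposition 5 to each $U_j$, with $L_j\le3H2^j\varepsilon^{-6}$ pairs of points. This requires $N$ sums in total. For $i\in U_j$, they are signed sums of the values of $g_{\{i\}}$ at $2L_j$ fixed levels.

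Observe $Z(\mathbf a)$. Apply Proposition 3 with $r=\lceil H\varepsilon^{-7}\rceil$ to each $U_j$, keeping the other variables at $\mathbf a$. Since $\sum_j2^j|U_j|\le2N$, the number of points used is at most

$$1+N+\sum_j\Big(\frac{4L_j|U_j|}r+8L_j^2r^2\Big)\le(1+24\varepsilon)N+C'H^4\varepsilon^{-26}m^2.$$

Let $\hat Z=\sum_i\hat Y_i$ and $G=\mathbb R\oplus\bigoplus_iG_i$, with $\hat Y_i=0$ and $G_i=\{0\}$ when $F_i=\{0\}$. By orthogonality of the ANOVA spaces, $e(Z-\hat Z,G)\le(1+10\varepsilon)e(Z,F)$. Lemma 2 adds at most $2/\varepsilon+16\varepsilon N$ points and a factor $1+\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/40$ concludes. ∎

*Remark 1.* If all the $F_i$ have dimension $m$ and $H$ is bounded, the term in $m^2$ is negligible when $m=o(d)$, that is, when $N=o(d^2)$. No uniformity is required of the kernels themselves.

**Theorem 2.** *Fix $s,m,H\ge1$ and $\varepsilon>0$, and let $d\ge d_0(s,m,H,\varepsilon)$. Let $Z$ have order $s$. Let $F=\bigoplus_{|u|\le s}F_u$, where each $F_u\subset L^2_u$ has dimension at most $m$, and has coherence at most $H$ if $|u|=s$. Then some design $X$ satisfies*

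$$|X|\le\dim F+\varepsilon d^s,\qquad\mathrm{IMSE}(X)\le(1+\varepsilon)\,e(Z,F).$$

*Proof.* Let $\varepsilon\le1/4$, and apply Proposition 5 to all $s$-sets. Since $L$ does not depend on $d$, Proposition 4 determines the required sums with at most $\dim F+\varepsilon d^s$ points. Put

$$\hat Z=\sum_{|u|=s}\hat Y_u,\qquad G=\bigoplus_{|u|<s}F_u\oplus\bigoplus_{|u|=s}G_u.$$

Then $e(Z-\hat Z,G)\le(1+10\varepsilon)e(Z,F)$ and $\dim G\le msd^{s-1}+8\varepsilon^2md^s$. For $d$ large, Lemma 2 adds at most $17\varepsilon md^s$ points. Replacing $\varepsilon$ by $\varepsilon/(18m)$ concludes. ∎

Consider now the usual homogeneous model. All the $(D_i,\mu_i)$ are equal, and $Z(\mathbf x)=\sum_{|u|\le s}Z^u(\mathbf x_u)$ with uncorrelated $Z^u$. The kernel of $Z^u$ is an arbitrary continuous kernel depending only on $|u|$, and not on $d$. For $|u|=s$, let $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of the component of $Z^u$ in $L^2_u$, and put

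$$\tau(\alpha)=\int_\alpha^\infty\gamma_{\lceil t\rceil}\,dt.$$

**Corollary 1 (Asymptotic value of the optimal design).** *In the homogeneous model, if $d\to\infty$ and $n/\binom ds\to\alpha\in(0,\infty)$, then*

$$\lim\frac{I(n)}{\binom ds}=\lim\frac{\Lambda(n)}{\binom ds}=\tau(\alpha).$$

*Proof.* The projection of $Z$ on $\bigoplus_{|u|=s}L^2_u$ has the eigenvalues $\gamma_j$, each repeated $\binom ds$ times. Projecting cannot increase $\Lambda$, so

$$I(n)\ge\Lambda(n)\ge\tbinom ds\,\tau\big(n/\tbinom ds\big).\tag{4}$$

Conversely, fix $0<\alpha'<\alpha$ and $\eta>0$. For $|u|=s$, let $F_u$ be spanned by the first $\lfloor\alpha'\rfloor$ or $\lceil\alpha'\rceil$ eigenfunctions of $Y_u$, with $\lfloor\alpha'\binom ds\rfloor$ functions in total. Omit those with eigenvalue zero. The others are continuous, and the coherences are bounded independently of $d$. The errors $e(Y_u,F_u)$ sum to $\binom ds(\tau(\alpha')+o(1))$.

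For $|v|<s$, $Y_v$ is the sum of the uncorrelated components in $L^2_v$ of the $Z^u$ with $u\supset v$. Up to relabelling of the variables, their kernels belong to a finite list independent of $d$. Some $F_v$ of bounded dimension thus approximates each of them with error at most $\eta$. There are $O(d^s)$ pairs $(v,u)$, so these errors sum to $O(\eta d^s)$.

For $\varepsilon$ small and $d$ large, the design of Theorem 2 has at most $n$ points. Let $d\to\infty$, then $\varepsilon\to0$, $\eta\to0$ and $\alpha'\to\alpha$. ∎

*Remark 2.* The function $\tau$ is strictly decreasing where it is positive. To reach an error $\beta\binom ds$ with $0<\beta<\tau(0)$, the minimal numbers of function values and of linear measurements are therefore asymptotically equal. For fixed order and growing dimension, this removes both the logarithmic factor and the constants in [14, Sect. 4.1.2]. The assumptions of a product kernel and of a constant eigenfunction made there are not needed.

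### 4.2 A threshold near $d^2$ points

**Proposition 6.** *There is an absolute constant $C$ such that, whenever $m\ge Cd\log(2d)$, some kernel of the form (1) on a finite $D$ has the following properties. Its $N=md$ leading eigenfunctions span $\bigoplus_iF_i$, where each $F_i\subset L^2_{\{i\}}$ has dimension $m$ and coherence at most $8$. Yet*

$$I(2N)\ge1.04\,\Lambda(N).$$

Thus $m^2$ cannot be replaced by $o(m^2/\log m)$ in Theorem 1, and the range $N=o(d^2)$ is optimal up to a factor $\log d$.

*Proof.* Let $M=200m$, and let $\mu_i$ be uniform on $M+1$ points. Identify $L^2_{\{i\}}$ isometrically with $\mathbb R^M$. Evaluation at a level $t$ is then represented by a vector $\delta_t$ with $|\delta_t|^2=M$. Let $\Xi$ be block diagonal with independent standard Gaussian $M\times m$ blocks $\Xi_i$. Let $F_i$ be the range of $\Xi_i$, and $\Pi$ the orthogonal projection on $\bigoplus_iF_i$.

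Consider a sum of independent $\chi^2_1$ variables with weights $w\in[0,1]$ of total at most $W$. Since $\mathbb Ee^{w\chi_1^2/4}\le e^{w/2}$, it exceeds $4W$ with probability at most $e^{-W/2}$. We require three events.

* All singular values of all the $\Xi_i$ are at least $\sqrt{M/2}$. The smallest one of $\Xi_i$ is below $\sqrt M-\sqrt m-t$ with probability at most $e^{-t^2/2}$ [3, Thm. II.13]. So this event fails with probability at most $de^{-m/2}$.
* $|\Xi_i^\top\delta_t|^2\le4mM$ for all $i$ and $t$. This fails with probability at most $d(M+1)e^{-m/2}$.
* $\|P_X\Xi\|_{\rm HS}^2\le8mN$ for all designs $X$ of $2N$ points, repetitions allowed. Here $P_X$ projects on the span of the vectors of $\mathbb R^{Md}$ representing the evaluations. The left side is a weighted $\chi^2$ sum of total weight $m\operatorname{tr}P_X\le2mN$. So this fails with probability at most $(M+1)^{2Nd}e^{-mN}$.

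For $C$ large, some $\Xi$ satisfies all three. The first gives $\Pi\preceq(2/M)\Xi\Xi^\top$. The other two then give $\rho_{F_i}\le8$ and $\operatorname{tr}(P_X\Pi)\le0.08N$.

Let $Z$ be Gaussian with covariance $(\mathrm{Id}-0.99\,\Pi)^{-1}$ on $\mathbb R^{Md}$. This matrix is block diagonal, so the kernel has the form (1), and $\Lambda(N)=199N$. The conditional covariance given the observations is the inverse of the compression of $\mathrm{Id}-0.99\,\Pi$ to $\ker P_X$. Therefore

$$\mathrm{IMSE}(X)=\dim\ker P_X+\sum_{j=1}^N\frac{0.99\,q_j}{1-0.99\,q_j},$$

where the $q_j$ are the eigenvalues of $\Pi(\mathrm{Id}-P_X)\Pi$ on the range of $\Pi$. Their mean is at least $0.92$. By convexity, $\mathrm{IMSE}(X)\ge198N+10N>1.04\,\Lambda(N)$. ∎

## 5 On axis designs for Matérn and Brownian kernels

In this section $D=[0,1]^d$ and $\mu$ is uniform. We first take $Z(\mathbf x)=\sum_iZ^i(x_i)$, where the $Z^i$ are uncorrelated and share the Matérn kernel

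$$\frac1{2\pi}\int S(\omega)e^{\mathrm i\omega(t-t')}d\omega,\qquad S(\omega)=c\,(\theta^2+\omega^2)^{-p/2},\qquad p=2\nu+1>1.$$

Its $j$th eigenvalue on $[0,1]$ is asymptotic to $S(\pi j)$ [18]. By interlacing, so is $\gamma_j$. Hence

$$\tau(\alpha)\sim c'\alpha^{1-p}\quad(\alpha\to\infty),\qquad c'=c\,\pi^{-p}/(p-1).\tag{5}$$

For these kernels the threshold of Section 4.2 disappears.

**Theorem 3.** *If $n\to\infty$ and $d\to\infty$, at any relative speed, then*

$$I(n)\sim\Lambda(n)\sim d\,\tau(n/d).$$

*Proof.* By Eq. 4, only the upper bound on $I(n)$ is needed. Passing to subsequences, we may assume that $n/d\to\alpha\in[0,\infty]$. If $\alpha=0$, use Lemma 2 with $\hat Z=0$ and $G=\mathbb R$. If $0<\alpha<\infty$, use Corollary 1. Suppose now that $\alpha=\infty$, and fix $\varepsilon\in(0,1)$.

*One space for all scales.* Take $m$ large and $R=\lceil\varepsilon m\rceil$. Let $F_0\subset L^2[0,1]$ be spanned by the eigenfunctions for $\gamma_1,\dots,\gamma_m$ and by the zero-mean polynomials of degree less than $R$. Then $\dim F_0\le(1+\varepsilon)m$. Let $h(\omega)$ be the squared distance from $t\mapsto e^{\mathrm i\omega t}$ to the complex span of $1$ and $F_0$. By construction and by Taylor's formula,

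$$\frac1{2\pi}\int S(\omega)h(\omega)\,d\omega\le\tau(m),\qquad h(\omega)\le\frac{\omega^{2R}}{R!^2}.$$

Restrict $Z^i$ to an interval of length $1/B$ and rescale this interval to $[0,1]$. The error of the resulting process with respect to $\mathbb R\oplus F_0$ is

$$e_B=\frac1{2\pi}\int BS(B\omega)h(\omega)\,d\omega\le\frac{B^{1-p}}{2\pi}\int c|\omega|^{-p}h(\omega)\,d\omega.$$

Choose $\Omega\ge1$, independent of $m$, such that $c|\omega|^{-p}\le(1+\varepsilon)S(\omega)$ for $|\omega|\ge\Omega$. Split the last integral at $|\omega|=\Omega$. For $m$ large we have $2R\ge p$, and Eq. 5 gives, simultaneously for all $B\ge1$,

$$e_B\le B^{1-p}\Big((1+\varepsilon)\tau(m)+\frac{c\,\Omega^{2R}}{R!^2}\Big)\le(1+2\varepsilon)\,c'(Bm)^{1-p}.$$

Fix such an $m$, with $m\ge2/\varepsilon^2$. The space $F_0$ and its coherence are now fixed.

*The design.* Cut $[0,1]$ into $B$ equal intervals $J_1,\dots,J_B$. On each cube $J_\beta^d$, apply Theorem 1 with every $F_i$ a rescaled copy of $F_0$. For $d$ large, independently of $B$, this takes at most $(1+4\varepsilon)md$ points per cube. The main effects of the Kriging predictor on $J_\beta^d$ predict the restrictions of the $Z^i$ to $J_\beta$, minus their means on $J_\beta$. In the normalised measure of the cube, their total error is at most $(1+\varepsilon)de_B$.

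Extend these univariate predictors by zero to $[0,1]$, and let $\hat Z$ be their sum over $i$ and $\beta$. Let $G$ consist of the additive functions whose components are constant on each $J_\beta$, so that $\dim G\le Bd$. The errors attached to distinct pairs $(i,\beta)$ are orthogonal, and extension divides their squared norms by $B$. Thus $e(Z-\hat Z,G)\le(1+\varepsilon)de_B$.

Lemma 2 adds at most $2Bd/\varepsilon\le\varepsilon Bmd$ points. With at most $(1+5\varepsilon)Bmd$ points, we obtain an IMSE of at most

$$(1+\varepsilon)^2(1+2\varepsilon)\,d\,c'(Bm)^{1-p}.$$

Take $B=\lfloor n/((1+5\varepsilon)md)\rfloor$, which tends to infinity. Compare with Eq. 5 and let $\varepsilon\to0$. ∎

**Corollary 2 (The price of axis designs).** *Let $X$ be an axis design whose levels are the centres of $q$ equal cells, as in [8], so that $n=1+d(q-1)$. Put $T_p(x)=\sum_{j\in\mathbb Z}|x+2j|^{-p}$. Then*

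$$\liminf_{d,q\to\infty}\frac{\mathrm{IMSE}(X)}{I(n)}\ge\kappa_\nu:=(p-1)\int_0^1\Big(T_p-\frac{T_{2p}}{T_p}\Big)dx>1.$$

*Proof.* Observing each $Z^i$ separately on the whole lattice $(\mathbb Z+\frac12)/q$ can only decrease the error. Put $S_j=S(\omega+2\pi qj)$. The best predictor of $Z^i$ at offset $t$ from a lattice point has frequency response $\sum_jS_je^{\mathrm i(\omega+2\pi qj)t}/\sum_jS_j$ (see [16, Ch. 3]). Averaging its error over a period gives

$$\mathrm{IMSE}(X)\ge\frac d\pi\int_0^{\pi q}\Big(\sum_jS_j-\frac{\sum_jS_j^2}{\sum_jS_j}\Big)d\omega.$$

Substitute $\omega=\pi qx$, and apply Fatou's lemma, Theorem 3 and Eq. 5. Finally, $\kappa_\nu>1$ because $T_{2p}/T_p<x^{-p}$ on $(0,1)$ and $\int_0^1(T_p-x^{-p})\,dx=1/(p-1)$. ∎

*Example 2.* For the exponential kernel the integrand is constant, and $\kappa_{1/2}=\pi^2/6$. In general, $\sum_j S_j-\sum_j S_j^2/\sum_j S_j$ is nondecreasing in each $S_j$, so keeping two terms gives a lower bound. For the Matérn 5/2 kernel used in [8],

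$$\kappa_{5/2}\ge\int_0^1\frac{10\,dx}{x^6+(2-x)^6}=\frac{5\pi(15+8\sqrt3)}{288}>1.57.$$

Axis designs can already be improved in a small dimension.

**Proposition 7.** *Let the $Z^i$ be independent standard Brownian motions, and fix $d\ge6$. Every $n$-point axis design has IMSE at least $d^2/(6(n+2d))$, whereas $\limsup_{n\to\infty}nI(n)<d^2/6$.*

*Proof.* The levels of an axis design cut the $d$ unit intervals into at most $n+2d$ gaps. Even if every $Z^i$ is known at its levels, a gap of length $\ell$ contributes at least $\ell^2/6$. The Cauchy–Schwarz inequality gives the first claim.

For $q$ even, the $n=dq$ axis runs from $\mathbf 0$ with levels $j/q$ have IMSE $d/(6q)$. At each level $t=j/q$ with $j$ odd, replace the runs of the first six variables. The six new runs put at $t$ the variables of

$$\{1,2,3,4\},\ \{1,5,6\},\ \{2,5\},\ \{3,5\},\ \{4,5\},\ \{4,6\}$$

respectively, and the others at $0$. In the first of them, move $x_1$ to $t+\delta/q$, where $0<\delta<1$. The incidence matrix of these sets is invertible, and maps $y=(2,1,1,1,-1,-1)^\top/5$ to the first basis vector $\mathbf e_1$.

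Given the even levels, we are left with independent Brownian bridges. Rescale those around $t$ to bridges $W_1,\dots,W_6$ on $[-1,1]$. The new runs amount to observing

$$\zeta=(W_i(0))_{i\le6}+\xi y,\qquad\xi=W_1(\delta)-W_1(0).$$

The covariance matrix of $\zeta$ is

$$K=\tfrac12\mathrm{Id}+\delta\big(yy^\top-\tfrac12(\mathbf e_1y^\top+y\mathbf e_1^\top)\big)+O(\delta^2).$$

Let $v(x)=\mathrm{cov}(W_i(x),W_i(0))=(1-|x|)/2$, so that $\int v^2=1/6$. The function $\mathrm{cov}(W_1(x),\xi)$ equals $-\delta v(x)$ for $x\le0$ and $\delta v(x)$ for $x\ge\delta$, and is $O(\delta)$ in between. Its squared norm and its inner product with $v$ are both $O(\delta^2)$. The total integrated variance of the six bridges explained by $\zeta$ is therefore

$$\tfrac16\operatorname{tr}K^{-1}+O(\delta^2)=2+\tfrac23(y_1-|y|^2)\delta+O(\delta^2)=2+\tfrac2{75}\delta+O(\delta^2).$$

For a small fixed $\delta$, this exceeds the value $2$ of the axis design by some $\eta>0$.

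The cross terms between distinct variables in the IMSE involve only the integrals of the error processes, whose variances are $O(q^{-2})$. The new IMSE is thus $(d/6-\eta/2)/q+O(q^{-2})$. Monotonicity of $I$ covers the other values of $n$. ∎

## 6 Concluding remarks and perspectives

Axis designs use additivity to split Kriging into $d$ univariate problems. The results above show that solving these problems jointly is strictly better. In high dimension it removes the whole gap between function values and arbitrary linear measurements, and the same is true with interactions of any fixed order. The asymptotic value of the optimal design problem is then read directly from the eigenvalues of the component kernel.

The results are asymptotic and rely on noise-free evaluations. The designs of Proposition 3 are explicit, but their levels and signs come from a probabilistic argument. The exponent $26$ has not been optimised, and Theorem 1 gives no useful numerical guarantee at moderate $d$.

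Three questions remain open: the true speed of convergence in $d$, the logarithmic gap between Theorem 1 and Proposition 6, and the asymptotic optimality of axis designs for Brownian components when $2\le d\le5$.

## References

1. Alon, N., Moitra, A., Sudakov, B.: Nearly complete graphs decomposable into large induced matchings and their applications (2011). arXiv:1111.0253
2. Brockett, R.W., Dobkin, D.: The number of multiplications required for matrix multiplication. SIAM J. Comput. **5**(4), 624–628 (1976)
3. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366. North-Holland (2001)
4. Deshpande, A., Rademacher, L., Vempala, S., Wang, G.: Matrix approximation and projective clustering via volume sampling. Theory of Computing **2**, 225–247 (2006)
5. Dolbeault, M., Krieg, D., Ullrich, M.: A sharp upper bound for sampling numbers in $L_2$. Appl. Comput. Harmon. Anal. **63**, 113–134 (2023)
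6. Durrande, N., Ginsbourger, D., Roustant, O.: Additive covariance kernels for high-dimensional Gaussian process modeling. Ann. Fac. Sci. Toulouse Math. **21**(3), 481–499 (2012)
7. Duvenaud, D., Nickisch, H., Rasmussen, C.: Additive Gaussian processes. In: NIPS (2011)
8. Ginsbourger, D., Durrande, N., Roustant, O.: Kernels and designs for modelling invariant functions: From group invariance to additivity. In: mODa 10 (2013). hal-00731657
9. Guruswami, V., Sinop, A.K.: Optimal column-based low-rank matrix reconstruction. In: SODA (2012). arXiv:1104.1732
10. Khartov, A.A., Zani, M.: Asymptotic analysis of average case approximation complexity of additive random fields. J. Complexity **52**, 24–44 (2019)
11. Krieg, D., Ullrich, M.: Approximation of functions: Optimal sampling and complexity (2026). arXiv:2602.02066
12. Kuo, F.Y., Sloan, I.H., Wasilkowski, G.W., Woźniakowski, H.: On decompositions of multivariate functions. Math. Comp. **79**, 953–966 (2010)
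13. Lifshits, M.A., Zani, M.: Approximation complexity of additive random fields. J. Complexity **24**, 362–379 (2008)
14. Lifshits, M.A., Zani, M.: Approximation of additive random fields based on standard information: Average case and probabilistic settings. J. Complexity **31**(5), 659–674 (2015). arXiv:1402.5489
15. Micchelli, C.A., Wahba, G.: Design problems for optimal surface interpolation. In: Approximation Theory and Applications, pp. 329–348. Academic Press (1981)
16. Stein, M.L.: Interpolation of Spatial Data: Some Theory for Kriging. Springer (1999)
17. Uhlig, D.: On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. Math. Notes **15**, 558–562 (1974)
18. Widom, H.: Asymptotic behavior of the eigenvalues of certain integral equations. Trans. Amer. Math. Soc. **109**, 278–295 (1963)
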